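# Neural network policy iteration without resets: learning a smooth optimal cost on the round-trip set from a local stabilizer

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper proves convergence of a continuous-time Actor/Critic algorithm that collects all its data along one trajectory of a nonlinear plant with unknown drift. No state resets, persistence of excitation or controllability are assumed, and the initial controller need only be locally exponentially stabilizing, with the initial state in its basin. The plant and the state cost are $C^2$, the state cost is nondegenerate, the optimal cost is $C^3$ ($C^1$ suffices for analytic data), and measurements are exact. The method is integral Policy Iteration with a constrained least-squares Critic and with probing signals of growing energy. Suppose that the derivative bound imposed on the Critic and the network are large enough, and that the starting tolerance is small enough. Then the Critic and the Actor converge uniformly on the set of states that a round trip from the origin can visit within a prescribed cost budget. Every policy is exponentially stabilizing on the region learned so far, and no excursion exceeds the budget by more than a factor that can be taken arbitrarily close to one. Accuracy $\varepsilon$ takes $O(\log\log(1/\varepsilon))$ policy updates and plant time polynomial in $1/\varepsilon$. Data confined to the closure of the round-trip set do not determine the optimal cost outside it.

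*Keywords:* Adaptive optimal control; Policy iteration; Neural networks; Safe exploration

## 1. Introduction

A controller that learns while it regulates has a single experiment at its disposal, namely the trajectory of its own plant. Good regulation keeps this trajectory near the equilibrium, where little can be learned. Information about the rest of the operating region must be obtained by going there, and the controller must be able to come back. If the plant is nonlinear and has fewer inputs than states, both tasks seem to require the model that learning was meant to replace.

Optimal regulation is described by the Hamilton–Jacobi–Bellman (HJB) equation. Policy Iteration (PI) approaches it by alternately evaluating and improving a feedback. The method goes back to Leake and Liu (1967) and, for linear plants, to Kleinman (1968). Galerkin and neural network versions are due to Beard, Saridis, and Wen (1997) and Abu-Khalaf and Lewis (2005).

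Vrabie and Lewis (2009) wrote the evaluation step in integral form, so that the drift is not needed. Their Theorem 4 states that, for all sufficiently large iteration indices and networks, the least-squares Critic and the Actor are uniformly close to optimal on a region, and the Actor is admissible there. The theorem rests on two resources. One is an initial policy admissible on the whole region. The other is, at every iteration, trajectory data starting throughout the region, which in their examples come from reinitializing the plant. In addition, their argument selects the network size for a fixed iteration index.

Later work relaxes these requirements in part.

- Jiang and Jiang (2014) and Lee, Park, and Choi (2015) learn from probed trajectories. They assume an admissible initial policy and an excitation condition on the resulting data.
- Bian and Jiang (2022) dispense with the admissible policy by using value iteration, and retain an excitation condition. Such a condition is also assumed in recent integral schemes (Vu, Bach, & Doan, 2026).
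- Cao and Pan (2024) obtain local error bounds for full-rank data, neglecting the approximation error.
- Meng et al. (2024) analyze model-based neural evaluation for each fixed iteration, and Ehring, Azmi, and Haasdonk (2025) treat regularity and invariant domains for exact PI.
- Rates are available for viscous equations (Gomes, Guo, Kim, Tran, & Zhang, 2026) and, given coverage of the data, for nondegenerate diffusions (Yao, Zhang, Yang, & Zhu, 2026).

In this paper we obtain the three conclusions of Vrabie and Lewis's Theorem 4 without either resource. Sufficiency of the data and boundedness of the state are proved rather than assumed. The bounds are quantitative and uniform in the iteration index and the network size. They hold on the *round-trip set*, the union of all trajectories that leave the origin and return to it within a given cost. For a controllable plant with controllable linearization and a smooth, radially unbounded optimal cost, a large enough budget covers any compact region.

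The result has a price. We assume more smoothness than Vrabie and Lewis, a nondegenerate state cost, and exponential local stability of the initial loop. We also add probing and convex constraints to their algorithm. No claim is made about the unconstrained iteration.

Several ideas are borrowed. The outward construction of an HJB solution appears in Navasca and Krener (2007), and the gradual enlargement of a safe region in Berkenkamp, Turchetta, Schoellig, and Krause (2017). Keeping one input per state-space cell comes from motion planning (Barraquand & Latombe, 1993), and replaying stored inputs in order to explore is used by Ecoffet et al. (2021). The round-trip cost is the sum of the past and future energy functions of Scherpen and van der Schaft (1994). Our main technical step shows that PI improves superlinearly on the sublevel sets of this cost, although they may have cusps or empty interior.

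Section 2 states the problem. Section 3 describes how an iteration gathers its data, and proves that this is safe and sufficient. Section 4 introduces the neural network and proves the main result, Theorem 3. Section 5 discusses online operation and its limits, and Section 6 gives two examples.

## 2. Background and standing assumptions

Consider the plant and the cost

$$\dot x=f(x)+g(x)u,\qquad \int_0^\infty r(x,u)\,dt,\qquad r(x,u)=Q(x)+u^TRu, \tag{1}$$

with $x\in\mathbb R^n$, $u\in\mathbb R^m$ and $R>0$. The drift $f$ is unknown, while $g$ and $R$ are known. The state and the accumulated cost are measured exactly. Replacing $u$ by $R^{1/2}u$, we take $R=I$. Write $A=Df(0)$ and $B=g(0)$, and let $\mathcal X$ be the controllable subspace of $(A,B)$. The symbol $\|\cdot\|$ denotes the $L^2$ norm in time.

The cost of a feedback $\mu$ is denoted by $V^\mu$. Following Beard et al. (1997), $\mu$ is *admissible* on a set if it is continuous, vanishes at $0$, and stabilizes (1) with finite cost from every point of the set. The HJB equation is

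$$Q+(\nabla V^*)^Tf-\tfrac14|g^T\nabla V^*|^2=0. \tag{2}$$

**Assumption 1.** The functions $f,g,Q$ are $C^2$, $f(0)=0$, $Q$ is positive definite, and $D^2Q(0)>0$.

**Assumption 2.** A cost budget $\bar\rho^{\,2}>0$ is given. Eq. (2) has a positive definite solution $V^*\in C^3(U)$ on an open set $U\ni0$, and $\Omega=\{x\in U:V^*(x)\le b^2\}$ is compact for some $b>\bar\rho$.

**Assumption 3.** A $C^2$ feedback $\mu_{\rm in}$ is available with $\mu_{\rm in}(0)=0$ and $A_0=A+BD\mu_{\rm in}(0)$ Hurwitz. The initial state lies in its region of attraction.

This region of attraction may be arbitrarily small. For analytic data, the smoothness in Assumption 2 follows from the customary hypothesis $V^*\in C^1$.

**Proposition 1.** *Let $f,g,Q$ be real analytic, and let Assumptions 1–3 hold with $C^1$ in place of $C^3$. Then $V^*$ is $C^\infty$ in the interior of $\Omega$. Hence Assumption 2 holds with a smaller $U$ and a slightly smaller $b$.*

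The proof, a form of Jacobi's conjugate point argument, is in the Appendix.

Fix a closed ball $\mathbb B$ centered at $0$ with $\Omega$ in its interior. Using a cutoff equal to one near $\Omega$, regard $V^*$ as an element of $C^3(\mathbb B)$. For a function $W$ define

$$\mu_W=-\tfrac12g^T\nabla W, \tag{3}$$

and put $u^*=\mu_{V^*}$ and $F^*=f+gu^*$. Completing the square in (2) gives, along any trajectory in $\Omega$,

$$\frac{d}{dt}V^*(x)+r(x,u)=|u-u^*(x)|^2. \tag{4}$$

By (4), a trajectory that leaves $\Omega$ and then tends to $0$ costs at least $b^2$ after its last entry. Thus $V^*$ is the least cost of steering a point of $\Omega$ to the origin, and $u^*$ is optimal.

The matrix $P_*=\frac12D^2V^*(0)\ge0$ solves the Riccati equation of the linearized problem. Since $D^2Q(0)>0$, it follows that $P_*>0$ and that $A_*=DF^*(0)$ is Hurwitz. Both $V^*$ and $Q$ are therefore comparable to $|x|^2$ on $\Omega$, and optimal trajectories decay exponentially, uniformly on $\Omega$.

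**Definition 1** (Round-trip set). For $0<\rho<b$, let $S_\rho$ be the set of all states $y(t)$, $t\ge0$, on solutions of

$$\dot y=F^*(y)+g(y)v,\qquad y(0)=0,\qquad \|v\|\le\rho. \tag{5}$$

We write $S=S_{\bar\rho}$.

By (4), these solutions satisfy $V^*(y(t))+\int_0^tr=\int_0^t|v|^2$. They remain in $\Omega$, and

$$\sup_t|y(t)|+\|y\|\le C\|v\|. \tag{6}$$

The same identity shows that $S_\rho$ is the union of all trajectories that start at $0$, tend to $0$, and cost at most $\rho^2$. The set $S_\rho$ is invariant under the optimal flow, and $S$ has positive distance from $\partial\Omega$.

Let $P_{\rm in}$ be the cost matrix of the linearized initial loop. Fix a number $M$ larger than $2|P_{\rm in}|$, $\max_{\mathbb B}|D^2V^*|$ and $\max_{\mathbb B}|D^3V^*|$. All Critics will belong to

$$\mathcal K=\{W\in C^3(\mathbb B):W(0)=0,\ \nabla W(0)=0,\ |D^2W|\le M,\ |D^3W|\le M\}.$$

Positive constants $c,C$ may change from line to line. They depend only on the data in Assumptions 1–3, on $\mathbb B$ and on $M$. They do not depend on the radius $\rho\le\bar\rho$, the tolerance $\varepsilon$, the Critic, the network or the iteration. "Small $\varepsilon$" refers to a threshold with the same dependence.

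## 3. Policy iteration along a single trajectory

This section describes how one iteration gathers its data. We then show that the plant stays under control and that the data cover the region of interest.

### 3.1. The exploration algorithm

An iteration receives a Critic $W\in\mathcal K$, a radius $\rho\le\bar\rho$ and a tolerance $\varepsilon$. Put $\mu=\mu_W$, $F=f+g\mu$, and

$$\ell=\ln(1/\varepsilon),\quad \kappa=\varepsilon\ell^2,\quad T=\varepsilon^4,\quad J=\lceil\ell^2/T\rceil,\quad H=JT. \tag{7}$$

A *probe* is a signal $w$ on $[0,jT]$, $j\le J$, that is constant on each sampling interval of length $T$, takes values in $\rho T\mathbb Z^m$, and satisfies $\|w\|\le(1+\kappa)\rho$. An *excursion* with probe $w$ has four steps.

1. Apply $u=\mu(x)$ until $|x|\le\rho T^2$.
2. Apply $u=\mu(x)+w$ for the duration of $w$. Call the resulting state the *endpoint*.
3. Apply $u=\mu(x)$ for time $T$. Record the initial state, the final state and the integral of $r$ over this arc.
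4. Apply $u=\mu(x)$ until $|x|\le\rho T^2$.

A *sweep* is the following sequence of excursions. Divide $\mathbb R^n$ into cubes of side $\rho T^2$, and let the list $\Pi_0$ contain only the empty probe. For $j=0,\dots,J-1$, run an excursion with every probe that extends a member of $\Pi_j$ by one sampling interval. For each cube containing one of these endpoints, put into $\Pi_{j+1}$ one probe of least norm among those that ended in the cube.

The state is never reset. Every return to the origin is made by the policy under evaluation.

### 3.2. Stability of the probed closed loop

**Definition 2.** A Critic $W\in\mathcal K$ is *$(\rho,\varepsilon)$-accurate* if $v_W:=\mu_W-u^*$ satisfies $|v_W|\le\varepsilon\rho$ on $S_\rho$.

For every $W\in\mathcal K$, the function $v_W$ vanishes at $0$ and has $C^2$ norm at most $C$. We need a comparison estimate whose constants do not grow with time.

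**Lemma 1.** *Let $F(0)=0$, $|F|_{C^2(\mathbb B)}\le\Gamma$ and $|e^{tDF(0)}|\le\Gamma e^{-t/\Gamma}$ for $t\ge0$. Let $y$ be a solution in $\Omega$ of*

$$\dot y=F(y)+g(y)w+d.$$

*Let $x$ solve $\dot x=F(x)+g(x)w$, apart from isolated jumps. Suppose that, on every time interval of length one, $\int|d|$ plus the total size of the jumps is at most $\Delta$. There are $c,C$, depending also on $\Gamma$, with the following property. If $|y|+|w|\le\theta+c$ for a function $\theta$ with $\|\theta\|\le\Gamma$, and $|x(0)-y(0)|+\Delta\le c$, then $x$ exists as long as $y$ does and*

$$|x(t)-y(t)|\le C\big(e^{-ct}|x(0)-y(0)|+\Delta\big).$$

The proof is in the Appendix.

**Lemma 2.** *Let $\rho\le\bar\rho$.*

*(a) Every point of $S_\rho$ is within $C\rho^2$ of $\mathcal X$. For each unit vector $\xi\in\mathcal X$ and $0<s\le c\rho$, some point of $S_\rho$ is within $Cs^2$ of $s\xi$.*

*(b) For small $\varepsilon$, every point of $S_{(1+\varepsilon)\rho}$ is within $C\varepsilon\rho$ of $S_\rho$.*

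**Proof.** (a) Write (5) as $\dot y=A_*y+Bv+d$, where $|d|\le C|y|(|y|+|v|)$. By (6), $\int|d|\le C\|v\|^2$. Hence $y$ is within $C\|v\|^2$ of the linear response to $v$, which lies in $\mathcal X$. That response can be steered to $s\xi$ in unit time with $\|v\|\le Cs$.

(b) Let $y$ be generated by $v$ with $\|v\|\le(1+\varepsilon)\rho$. Apply Lemma 1 to $F^*$ with $w=v/(1+\varepsilon)$, $d=g(y)(v-w)$ and $x(0)=0$. □

**Lemma 3.** *Let $W$ be $(\rho,\varepsilon)$-accurate, with $\varepsilon$ small, and let $\varphi_t$ be the flow of $F=f+g\mu_W$.*

*(a) The field $F$ satisfies the hypotheses of Lemma 1 with $\Gamma\le C$.*

*(b) If $|x(0)|\le\varepsilon\rho$ and $\|w\|\le(1+\kappa)\rho$, then the solution of $\dot x=F(x)+g(x)w$ stays within $C\kappa\rho$ of a solution of (5). In particular it stays in $\Omega$, and $|x|\le C\rho$ and $|v_W(x)|\le C\kappa\rho$ along it.*

*(c) If $\operatorname{dist}(x,S_\rho)\le c$, then $\varphi_t(x)\in\Omega$ and $|\varphi_t(x)|\le Ce^{-ct}|x|$ for all $t\ge0$. On $S_\rho$,*

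$$0\le V^{\mu_W}-V^*\le C\varepsilon^2\ell\rho^2.$$

**Proof.** (a) Use Lemma 2(a) with $s=\sqrt\varepsilon\,\rho$. For a unit vector $\xi\in\mathcal X$, Taylor's formula gives

$$|Dv_W(0)\xi|\le\varepsilon\rho/s+Cs\le C\sqrt\varepsilon .$$

So $DF(0)=A_*+BDv_W(0)$ is within $C\sqrt\varepsilon$ of a matrix $A_*+BG$ with $G\mathcal X=0$ and $|G|\le C$. Such a matrix agrees with $A_*$ on the invariant subspace $\mathcal X$. It also agrees with $A_*$ on the quotient $\mathbb R^n/\mathcal X$, because the range of $B$ lies in $\mathcal X$. It therefore has the spectrum of $A_*$. These matrices form a compact Hurwitz family, and a small neighborhood of such a family is uniformly exponentially stable.

(b) Let $y$ solve (5) with $v=w/(1+\kappa)$. Then

$$\dot y=F(y)+g(y)w+g(y)\big(v-w-v_W(y)\big).$$

Since $y$ lies in $S_\rho$ and satisfies (6), Lemma 1 applies with $\Delta\le C\kappa\rho$.

(c) Let $y$ be the optimal trajectory from a point $x'\in S_\rho$ close to $x$. It stays in $S_\rho$ and solves $\dot y=F(y)-g(y)v_W(y)$. Lemma 1 gives

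$$|\varphi_t(x)-y(t)|\le C(|x-x'|+\varepsilon\rho).$$

By (a), $F$ is uniformly exponentially stable on a ball of fixed radius. For small $c$ and $\varepsilon$, the last estimate keeps $\varphi_t(x)$ in $\Omega$ and brings it into this ball within a fixed time. Until then $|\varphi_t(x)|\le C|x|$, by Gronwall's inequality. This proves the decay.

For $x\in S_\rho$ take $x'=x$. Then $|v_W(\varphi_t(x))|\le C\rho\min(\varepsilon,e^{-ct})$, and integrating (4) gives the cost bound. □

### 3.3. Coverage of the reachable states

Let $\Sigma$ be the set of states that $\dot y=F(y)+g(y)w$ reaches from $0$ in time at most $H$, with arbitrary $L^2$ inputs satisfying $\|w\|\le(1+\kappa)\rho$. Put $p=8n+6m+5$.

**Theorem 1.** *Let $W$ be $(\rho,\varepsilon)$-accurate, with $\varepsilon$ small, and let the sweep start at $|x|\le\varepsilon\rho$. Then:*

*i. The sweep ends within plant time $\varepsilon^{-p}$.*

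*ii. During an excursion that begins at time $t_0$, the state is in $\Omega$ and*

$$V^*(x(t))+\int_{t_0}^tr\le(1+\sqrt\varepsilon)\rho^2.$$

*iii. Every point of $\Sigma$ is within $C\varepsilon^2\rho$ of a recorded endpoint.*

**Proof.** i. Lemma 3(b) applies to each whole excursion, with the probe extended by zero. By Lemma 3(c), steps 1 and 4 last at most $C\ell$, so an excursion lasts at most $C\ell^2$.

Endpoints satisfy $|x|\le C\rho$, so each list has at most $CT^{-2n}$ members. The values of a probe are bounded by $2\rho/\sqrt T$, so each member has at most $CT^{-3m/2}$ extensions. The total time is at most $C\ell^2JT^{-2n-3m/2}\le\varepsilon^{-p}$.

ii. By (4), the left-hand side is at most

$$V^*(x(t_0))+\|w+v_W(x)\|^2\le C\varepsilon^2\rho^2+\big((1+\kappa)\rho+C\kappa\ell\rho\big)^2\le(1+\sqrt\varepsilon)\rho^2,$$

where the norm is taken over the excursion.

iii. Delaying the input if necessary, write the given point as $y(H)$, with input $w$. Let $\bar w$ be the average of $w$ on each sampling interval. Obtain $\hat w$ by rounding each component of $\bar w$ toward zero to a multiple of $\rho T$. Neither operation increases the norm, so $\hat w$ is a probe.

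The function $I(t)=\int_0^t(w-\bar w)$ vanishes at multiples of $T$, and $|I|\le2\sqrt T\|w\|\le C\varepsilon^2\rho$. The curve $\tilde y=y-g(y)I$ has the same initial and final points as $y$. Differentiation gives

$$\dot{\tilde y}=F(y)+g(y)\bar w-(Dg(y)\dot y)I=F(\tilde y)+g(\tilde y)\hat w+d, \tag{8}$$

where $|d|\le C|I|(1+|w|+|\bar w|)+C\rho T$. Thus $\int|d|\le C\varepsilon^2\rho$ on every unit interval.

Call the state that a probe would produce from exactly $x=0$ its *nominal endpoint*. By Lemma 3(b) and (6), the nominal trajectory may serve as the curve $y$ of Lemma 1. The recorded and nominal endpoints therefore differ by at most $C\rho T^2$.

We now select $\pi_j\in\Pi_j$ with $\|\pi_j\|\le\|\hat w|_{[0,jT]}\|$, starting from the empty probe. Extend $\pi_j$ by the next value of $\hat w$. The extension has norm at most $\|\hat w|_{[0,(j+1)T]}\|$, so it is tried during the sweep. Let $\pi_{j+1}$ be the probe kept for the cube in which the extension ended. Its norm is no larger than that of the extension, and their nominal endpoints differ by at most $C\rho T^2$.

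Consequently the nominal endpoints of $\pi_0,\dots,\pi_J$ lie on a solution of $\dot x=F(x)+g(x)\hat w$ with jumps of size at most $C\rho T^2$ at multiples of $T$. Compare this solution with $\tilde y$, which meets the hypotheses of Lemma 1 by Lemma 3(b) and (6). Here $\Delta\le C\varepsilon^2\rho+C\rho T$. So the recorded endpoint of $\pi_J$ is within $C\varepsilon^2\rho$ of $y(H)$. □

## 4. Neural network approximation and convergence to the HJB solution

### 4.1. The Critic network

Let $\phi_1,\phi_2,\dots\in C^3(\mathbb B)$ vanish at $0$ together with their gradients, and let their span be $C^3$-dense among such functions. Monomials of degree at least two qualify. So do suitable sigmoidal units with their affine Taylor parts removed (Hornik, Stinchcombe, & White, 1990). Define

$$\mathcal N_L=\mathcal K\cap\operatorname{span}\{\phi_1,\dots,\phi_L\},\qquad a_L=\min_{W\in\mathcal N_L}\max_{\mathbb B}|D^2(W-V^*)|.$$

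The set $\mathcal N_L$ is convex and compact. Since $M$ strictly exceeds the derivative bounds of $V^*$, we have $a_L\downarrow0$.

Let $[t_k,t_k+T]$ be the $k$th arc recorded in the sweep. The temporal difference residual of a candidate $Y$ is that of Vrabie and Lewis (2009), divided by $T$:

$$\delta_k(Y)=\frac1T\Big(\int_{t_k}^{t_k+T}r\,dt+Y(x(t_k+T))-Y(x(t_k))\Big).$$

*Policy evaluation* selects a solution $W^+$ of the convex problem

$$\min_{Y\in\mathcal N_L}\sum_k\delta_k(Y)^2\quad\text{subject to}\quad|\delta_k(Y)|\le\varepsilon^2\ell^5\rho^2\ \text{ for all }k. \tag{9}$$

*Policy improvement* replaces $\mu_W$ by $\mu_{W^+}$. Neither step uses $f$.

### 4.2. Error after one iteration

The set $\Sigma$ need not have interior points, so the data need not determine the gradient of the Critic. The Actor, however, uses only the derivatives in the input directions, and a short input pulse moves the state in those directions.

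**Theorem 2.** *Under the hypotheses of Theorem 1, let $a_L\le\varepsilon^2$. Then (9) is feasible, and every feasible $W^+$ satisfies, on $S_{(1+\varepsilon)\rho}$,*

$$|W^+-V^*|\le\varepsilon^{7/6}\rho^2,\qquad|\mu_{W^+}-u^*|\le\varepsilon^{7/6}\rho. \tag{10}$$

**Proof.** *Step 1: the residual on $\Sigma$.* By (4), $\delta_k(Y)$ is the mean over the $k$th arc of

$$|v_W|^2+F^T\nabla(Y-V^*).$$

By Lemma 3(b), the first term is at most $C\varepsilon^2\ell^4\rho^2$. For the network attaining $a_L$, the second is at most $C\varepsilon^2\rho^2$ in absolute value. This network is therefore feasible for small $\varepsilon$.

Let $W^+$ be feasible and put $E=W^+-V^*$. The mean of $F^T\nabla E$ over each recorded arc is at most $2\varepsilon^2\ell^5\rho^2$ in absolute value. The arcs have length at most $C\rho T$, and the gradient of $F^T\nabla E$ at $x$ is bounded by $C|x|$. Theorem 1(iii) now gives

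$$|F^T\nabla E|\le C\varepsilon^2\ell^5\rho^2\quad\text{on }\Sigma. \tag{11}$$

*Step 2: reaching a given state with energy to spare.* Let $x\in S_{(1+\varepsilon)\rho}$. Write $x=y(t_1)$, where $y$ solves the differential equation in (5) from $0$ and $\|v\|\le(1+\varepsilon)\rho$. After delaying $v$, we may assume $t_1\ge H/2$. By (6), there is $t_0\in[t_1-H/2,\,t_1-H/4]$ with $|y(t_0)|\le C\rho/\ell$.

On $[t_0,t_1]$ we have $\dot y=F(y)+g(y)w$ with $w=v-v_W(y)$. Lemma 2(b) gives $|v_W(y)|\le C\varepsilon\rho$, so on this interval

$$\|w\|\le(1+\varepsilon)\rho+C\varepsilon\ell\rho\le(1+\kappa/2)\rho.$$

Apply this input from $0$ instead of $y(t_0)$. By Lemma 1 it reaches, in time at most $H/2$, a state $\hat x$ with

$$|\hat x-x|\le C\rho e^{-cH/4}\le\varepsilon^2\rho. \tag{12}$$

*Step 3: a test pulse.* Put $\lambda=\varepsilon^{1/5}$ and $\sigma=\varepsilon^{3/5}$, and fix a unit vector $\omega\in\mathbb R^m$. Let

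$$\dot z=F(z)+\lambda\rho\,g(z)\omega,\qquad z(0)=\hat x,\qquad 0\le s\le2\sigma .$$

This pulse is used only in the proof. Its energy is at most $2\lambda^2\sigma\rho^2=2\varepsilon\rho^2$, and $(1+\kappa/2)^2+2\varepsilon\le(1+\kappa)^2$. Also $H/2+2\sigma+H/4\le H$. Hence $\varphi_t(z(s))\in\Sigma$ for $0\le t\le H/4$ and $0\le s\le2\sigma$.

Integrate (11) along $t\mapsto\varphi_t(z(s))$, and bound the terminal value of $E$ by Lemma 3(c). This gives

$$|E(z(s))|\le C\rho^2e^{-cH}+CH\varepsilon^2\ell^5\rho^2\le C\varepsilon^2\ell^7\rho^2. \tag{13}$$

Taking $s=0$ and using (12) proves the first bound in (10).

*Step 4: the derivative in the input direction.* Let $q(s)=\omega^Tg(z(s))^T\nabla E(z(s))$. Then

$$E(z(s))-E(\hat x)=\int_0^s(F^T\nabla E)(z)+\lambda\rho\int_0^sq .$$

By (11) and (13), $|\int_0^sq|\le C\varepsilon^2\ell^7\rho/\lambda$ for $s\le2\sigma$.

The function $g^T\nabla E$ has bounded $C^2$ norm, and $|\dot z|+|\ddot z|\le C\rho$. Hence $|q''|\le C\rho$, and Taylor's formula yields

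$$q(0)=\frac1{2\sigma}\Big(4\int_0^\sigma q-\int_0^{2\sigma}q\Big)+O(\rho\sigma^2).$$

It follows that

$$|q(0)|\le C\rho\Big(\frac{\varepsilon^2\ell^7}{\lambda\sigma}+\sigma^2\Big)\le C\varepsilon^{6/5}\ell^7\rho .$$

Since $\omega$ is arbitrary, (12) gives $|g(x)^T\nabla E(x)|\le C\varepsilon^{6/5}\ell^7\rho$. As $6/5>7/6$, the second bound in (10) holds for small $\varepsilon$. □

### 4.3. Convergence of the algorithm

The first accurate Critic is produced by a *start-up* close to the origin. Fix $\varepsilon_0$, and put $\rho_0=\varepsilon_0^2$ and $\tau=\ln(1/\rho_0)$. With $\mathbf e_a$ the unit vectors of $\mathbb R^m$, define

$$w_{ja}(t)=\rho_0e^{j(t-\tau)}\mathbf e_a,\qquad0\le t\le\tau,\quad1\le j\le n,\quad1\le a\le m.$$

The plant first runs under $\mu_{\rm in}$ until $|x|\le\rho_0^2$, and time is counted from that instant. A start-up round evaluates a current policy, initially $\mu_{\rm in}$. For each pair $w,w'$ of the above signals, not necessarily distinct, it makes the following excursion.

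1. Apply $\mu_{\rm in}+w+w'$ for time $\tau$.
2. Apply the current policy for unit time, and record this arc.
3. Apply $\mu_{\rm in}$ until $|x|\le\rho_0^2$.

The round then minimizes the sum of squared residuals, with $T=1$, over quadratic forms $x^TPx$ with $|P|\le M/2$, and updates the policy by (3). Let $W_0$ be the Critic after $\lceil\log_2(1/\rho_0)\rceil$ rounds.

**Lemma 4.** *For small $\varepsilon_0$, the Critic $W_0$ is $(\rho_0,\varepsilon_0)$-accurate. The start-up lasts at most $C\tau^2$, and $|x|\le C\rho_0$ throughout it.*

The proof is in the Appendix.

After the start-up, the radius grows to $\bar\rho$ and then the tolerance decreases. Choose a final tolerance $\varepsilon_\infty\in[0,\varepsilon_0]$. Let

$$\rho_{i+1}=\min\{\bar\rho,(1+\varepsilon_0)\rho_i\},\qquad
\varepsilon_{i+1}=\begin{cases}\varepsilon_0,&i<i_1,\\ \max\{\varepsilon_\infty,\varepsilon_i^{7/6}\},&i\ge i_1,\end{cases} \tag{14}$$

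where $i_1$ is the first index with $\rho_i=\bar\rho$. Iteration $i$ runs a sweep with $(W_i,\rho_i,\varepsilon_i)$ and obtains $W_{i+1}$ from (9) with $L_i$ neurons. Write $\mu_i=\mu_{W_i}$.

**Theorem 3** (Main result). *Let Assumptions 1–3 hold, and let $\mathbb B$ and $M$ be chosen as in Section 2. There is $\varepsilon_*>0$, independent of the network and of $\varepsilon_\infty$, with the following property. If $0<\varepsilon_0\le\varepsilon_*$ and $a_{L_i}\le\varepsilon_i^2$ for all $i$, then the algorithm is well defined along a single trajectory of (1), and:*

*i. $\sup_S|W_i-V^*|\le\varepsilon_i\bar\rho^{\,2}$ for all $i>i_1$.*

*ii. $\sup_S|\mu_i-u^*|\le\varepsilon_i\bar\rho$ for all $i>i_1$.*

*iii. Every $\mu_i$ is admissible and exponentially stabilizing on $\{x:\operatorname{dist}(x,S_{\rho_i})\le c\}$, with constants independent of $i$. For $i>i_1$, we have $0\le V^{\mu_i}-V^*\le C\varepsilon_i^2\ln(1/\varepsilon_i)$ on $S$.*

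*iv. For all $t\ge0$, the state is in $\Omega$ and $V^*(x(t))\le(1+\sqrt{\varepsilon_0})\bar\rho^{\,2}$. No excursion costs more than this bound.*

*v. Iteration $i$ takes plant time at most $\varepsilon_i^{-p}$, where $p=8n+6m+5$.*

**Proof.** We show by induction that $W_i$ is $(\rho_i,\varepsilon_i)$-accurate and that sweep $i$ starts at $|x|\le\varepsilon_i\rho_i$. For $i=0$ this follows from Lemma 4 and $\rho_0^2\le\varepsilon_0\rho_0$.

Suppose it holds for $i$. Theorems 1 and 2 apply, with a smallness threshold that does not depend on $i$. By (14), $S_{\rho_{i+1}}\subset S_{(1+\varepsilon_i)\rho_i}$ and $\varepsilon_i^{7/6}\rho_i\le\varepsilon_{i+1}\rho_{i+1}$. So (10) shows that $W_{i+1}$ is $(\rho_{i+1},\varepsilon_{i+1})$-accurate. The sweep ends at $|x|\le\varepsilon_i^8\rho_i\le\varepsilon_{i+1}\rho_{i+1}$, which completes the induction.

Statements i and ii now follow from (10), and iii from Lemma 3(c). Statements iv and v follow from Theorem 1 and, for the start-up, from Lemma 4. □

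**Remark 1.** Fix $\varepsilon_0$ and take $\varepsilon_\infty=\varepsilon>0$. Choose $L_0$ with $a_{L_0}\le\varepsilon^2$. For every fixed network size $L\ge L_0$, statements i–iii hold with $\varepsilon_i=\varepsilon$ for all

$$i\ge i_0:=i_1+1+\Big\lceil\log_{7/6}\frac{\ln\varepsilon}{\ln\varepsilon_0}\Big\rceil .$$

Here $i_0$ does not depend on $L$, and $L_0$ does not depend on $i$. Summing v shows that the plant time up to iteration $i_0$ is $O(\varepsilon^{-p})$. With $\varepsilon_\infty=0$ and growing networks, the errors tend to zero doubly exponentially in $i$.

**Corollary 1.** *Suppose in addition that $U=\mathbb R^n$, that $V^*$ is radially unbounded and that $(A,B)$ is controllable. Let $D$ be a compact set of states reachable from the origin. Then $D\subset S$ for all sufficiently large $\bar\rho$, so Theorem 3 gives uniform convergence and admissibility on $D$.*

**Proof.** Assumption 2 now holds for every budget. Since $(A,B)$ is controllable, the implicit function theorem shows that a neighborhood of $0$ is reachable at bounded cost. An input that steers $0$ to $x\in D$ maps a smaller neighborhood of $0$ onto a neighborhood of $x$, again at bounded cost. Finitely many such neighborhoods cover $D$, and the return cost $V^*$ is bounded on $D$. □

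## 5. Online operation of the Actor/Critic structure

The Actor (3) runs in continuous time. A supervisor adds the probes, stores the lists $\Pi_j$ and the sampled data, and solves (9) once per sweep. The Actor's weights change only when the state is close to the origin. After the start-up, learning may be stopped at any moment: by Lemma 3, removing the probe leaves a loop in which the state converges exponentially.

The supervisor does not need to know $S_\rho$ or $\mathcal X$. It does need $\mathbb B$ and $M$ large enough, $\varepsilon_0$ small enough, and a sufficiently large network. Like $L_0$ in Vrabie and Lewis (2009), these thresholds depend on the unknown plant, and we do not compute them from data. We have not optimized the exponents $7/6$ and $p$, and the time bound counts plant time only.

The restriction of Theorem 3 to the set $S$ comes from the problem itself.

**Proposition 2.** *Let Assumptions 1 and 2 hold, let $Z\ni0$ be closed, and let $x^\circ\in\operatorname{int}\Omega\setminus Z$. There is a drift $\tilde f$, equal to $f$ near $Z$, for which these assumptions hold with an optimal cost $\tilde V$ such that $\tilde V(x^\circ)\ne V^*(x^\circ)$. If $g(x^\circ)\ne0$, the optimal controls at $x^\circ$ can also be made to differ.*

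**Proof.** Take a smooth $\psi$ with compact support in $\operatorname{int}\Omega\setminus Z$ and $\psi(x^\circ)\ne0$. If $g(x^\circ)\ne0$, require also $g(x^\circ)^T\nabla\psi(x^\circ)\ne0$.

By (2), $\nabla V^*\ne0$ away from the origin, and so $0<V^*<b^2$ on the support of $\psi$. Scale $\psi$ down so that $\tilde V=V^*+\psi$ keeps these properties there. Let $h$ be the left-hand side of (2) evaluated at $\tilde V$. It is $C^2$ and vanishes off the support of $\psi$. Put $\tilde f=f-h\nabla\tilde V/|\nabla\tilde V|^2$ on that support and $\tilde f=f$ elsewhere. Then $\tilde V$ solves (2) with drift $\tilde f$. □

A learner whose trajectory stays in $Z$ receives the same data from both plants, so it cannot converge at $x^\circ$ for both. Round trips of cost at most $\bar\rho^{\,2}$ stay in $Z=\overline S$. Thus the region in Theorem 3 is the largest that its budget allows, up to the factor $1+\sqrt{\varepsilon_0}$ in statement iv.

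## 6. Examples

Both examples are constructed from a prescribed optimal cost and can be checked by substitution in (2).

### 6.1. Example 1

Consider

$$\dot x_1=-x_1+x_2,\qquad\dot x_2=-x_1+x_2^3+\tfrac12x_2^5+(1+x_2^2)u,$$

with $Q=2x_1^2+x_2^2$. Then $V^*=x_1^2+x_2^2$, and $\mu_{\rm in}=0$ is locally exponentially stabilizing. Under this policy the set $\{x_2\ge\max(1,|x_1|)\}$ is invariant and $\dot x_2\ge x_2^5/2$ on it, so solutions starting there escape in finite time. The initial policy is therefore not admissible on any region containing $(0,1)$.

The linearization is controllable, and the plant is globally feedback equivalent to it. By Corollary 1, the algorithm started near the origin learns the optimal control on any prescribed disc, along one bounded trajectory.

### 6.2. Example 2

Consider

$$\dot x_1=-x_1x_2+u,\qquad\dot x_2=-x_2+x_1^2,$$

with $Q=x_1^2+2x_2^2$ and $\mu_{\rm in}=-kx_1$, $k>0$. Again $V^*=x_1^2+x_2^2$. The linearization is not controllable, and no trajectory from the origin enters the half-plane $x_2<0$. By Proposition 2, no learner started at the origin can determine the optimal cost there. The origin lies on the boundary of $S$. Theorem 3 nevertheless gives convergence on $S$, and exponential stability on a full neighborhood of $S$.

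## 7. Conclusions

Under Assumptions 1–3, and with suitable design parameters, integral Policy Iteration with a constrained Critic generates its own data along one trajectory, starting from a local stabilizer. It converges uniformly on the round-trip set, keeps every policy admissible on the region learned so far, and respects a cost budget on each excursion up to a factor close to one. The proof uses exact measurements and a smooth optimal cost. Noisy measurements and nondifferentiable optimal costs are not covered.

## Appendix

**Proof of Lemma 1.** Let $P$ solve $DF(0)^TP+PDF(0)=-I$, and put $N(z)=(z^TPz)^{1/2}$. This norm is uniformly equivalent to $|z|$. Along the linear flow, $\dot N\le-4\alpha N$ for some $\alpha>0$ depending only on $\Gamma$. For $z=x-y$ we have

$$|F(x)-F(y)-DF(0)z|\le C(|y|+|z|)|z|,\qquad|(g(x)-g(y))w|\le C|w||z|.$$

Between jumps, therefore,

$$\dot N\le\big(-4\alpha+C(\theta+c+|z|)\big)N+C|d|.$$

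Choose $c_1$ smaller than $\operatorname{dist}(\Omega,\partial\mathbb B)$ with $Cc_1\le\alpha$, and let $c\le c_1$. Note that $C\theta\le\alpha+C'\theta^2$. As long as $|z|\le c_1$,

$$\dot N\le(-\alpha+C'\theta^2)N+C|d|.$$

A jump increases $N$ by at most $C$ times its size. Since $\int\theta^2\le\Gamma^2$, Gronwall's inequality and summation over unit intervals give $|z(t)|\le C(e^{-\alpha t}|z(0)|+\Delta)$, with $C$ independent of $c$. For small $c$ this bound, plus the size of one jump, is below $c_1/2$. So $|z|$ never reaches $c_1$, and the estimate holds at all times. □

**Proof of Lemma 4.** The argument is a perturbation of Kleinman's iteration, in the spirit of Pang, Bian, and Jiang (2022).

Since $A_0$ is Hurwitz and the policies have bounded $C^2$ norms, the state is $O(\rho_0)$ during each start-up excursion, and the excursion lasts at most $C\tau$. The nonlinear terms are $O(\rho_0^2)$. The pair $w_{ja},w_{j'a'}$ therefore produces the state

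$$\rho_0(z_{ja}+z_{j'a'})+O(\rho_0^2),\qquad z_{ja}=(jI-A_0)^{-1}B\mathbf e_a .$$

By partial fractions, the combinations of the matrices $(jI-A_0)^{-1}$, $1\le j\le n$, are the products of $\prod_j(jI-A_0)^{-1}$ with arbitrary polynomials in $A_0$ of degree less than $n$. Hence the vectors $z_{ja}$ span $\mathcal X$. By polarization, a quadratic form on $\mathcal X$ is determined by its values at their pairwise sums.

The subspace $\mathcal X$ contains the range of $B$ and is invariant under $A-BK$ for every gain $K$. From now on we restrict all gains and forms to $\mathcal X$. The updated gain $B^TP$ on $\mathcal X$ depends only on the restriction of $P$. The restriction of $P_*$ is the positive definite solution of the restricted Riccati equation.

Suppose the current policy has linear part $-Kx$, with $A_K=A-BK$ Hurwitz on $\mathcal X$ and cost matrix $P_K$. At a pairwise sum $z$, the residual of $x^TPx$ divided by $\rho_0^2$ is

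$$z^T\big(e^{A_K^T}(P-P_K)e^{A_K}-(P-P_K)\big)z+O(\rho_0).$$

The map $X\mapsto e^{A_K^T}Xe^{A_K}-X$ is invertible. If $|P_K|\le M/2$, then $P_K$, extended by zero on $\mathcal X^\perp$, competes in the least-squares problem. Every minimizer then satisfies $P=P_K+O(\rho_0)$ on $\mathcal X$, uniformly over compact sets of stabilizing gains.

By Kleinman (1968), exact PI for the restricted linear problem produces stabilizing gains, and cost matrices that decrease from $P_{\rm in}$ to $P_*$. All of these have norm strictly below $M/2$. The iteration map is smooth near each iterate and near $P_*$. Its derivative at $P_*$ is zero, because $P_K-P_*$ is of second order in $K-B^TP_*$, by the linear version of (4). So it halves the distance to $P_*$ on some neighborhood.

The exact iterates enter this neighborhood after finitely many steps. For small $\rho_0$ the computed iterates do so too, and they remain in it. After $j$ rounds the error on $\mathcal X$ is at most $C(2^{-j}+\rho_0)$, and at the end it is at most $C\rho_0$.

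Finally, $v_{W_0}(x)=-B^T(P-P_*)x+O(|x|^2)$ on $\mathbb B$. By Lemma 2(a), $|v_{W_0}|\le C\rho_0^2\le\varepsilon_0\rho_0$ on $S_{\rho_0}$. □

**Proof of Proposition 1.** Identity (4) needs only $V^*\in C^1$. Solutions of $\dot x=F^*(x)$ exist by Peano's theorem, and those starting in $\Omega$ are optimal and tend to $0$.

For analytic data with stabilizable linearization and positive definite quadratic part of the cost, (2) has an analytic positive definite solution near $0$ (Lukes, 1969). It too is the optimal cost near $0$, so it equals $V^*$ there. Since $V^*$ decreases at rate at least $Q$, all optimal trajectories from $\Omega$ lie in this neighborhood at some common time $t_1$.

Fix $\bar x\in\operatorname{int}\Omega$ and an optimal input $\bar u$. The functional

$$\mathcal J(x,u)=\int_0^{t_1}r\,dt+V^*(x(t_1))$$

is $C^\infty$ near $(\bar x,\bar u)$ in $\mathbb R^n\times L^2$, because the system is affine in $u$. By (4), $\mathcal J(x,u)\ge V^*(x)$, with equality for optimal inputs. At such an input the initial costate $D_x\mathcal J$ therefore equals $\nabla V^*(x)$. By Pontryagin's conditions, the optimal input $u_x$ is generated by the solution of the Hamiltonian system starting at $(x,\nabla V^*(x))$. It is thus unique, continuous in $x$ and analytic in $t$.

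The Hessian $D_u^2\mathcal J(\bar x,\bar u)$ is nonnegative and equals $2I$ plus a compact operator. Let $\nu$ lie in its kernel. Continue the trajectory backward along $F^*$ for a short time $s$ inside $\operatorname{int}\Omega$. The longer trajectory is optimal, so its second variation is nonnegative. That second variation vanishes on the extension of $\nu$ by zero. Hence the extension lies in the kernel of the longer Hessian.

An element of this kernel is the input variation of a solution of the linearized Hamiltonian system, and is therefore analytic in $t$. It vanishes on $[-s,0]$, so $\nu=0$. The Hessian is thus invertible, by the Fredholm alternative. The implicit function theorem, applied to $D_u\mathcal J=0$, shows that $x\mapsto u_x$ is $C^\infty$ near $\bar x$. So is $V^*(x)=\mathcal J(x,u_x)$. □
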